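# Noisy black-box optimization with unknown smoothness in few parallel rounds

Claude

*Autonomous unpublished manuscript*

We consider maximizing a noisy function of unknown local smoothness when its $n$ evaluations are issued in a small number of parallel *rounds*. The algorithm POO of Grill, Valko and Munos has simple regret $O((\ln^2 n/n)^{1/(d+2)})$, where $d$ is the near-optimality dimension, and uses $\Omega(n/\ln n)$ rounds. Under the same smoothness assumptions we obtain $O((\ln n/n)^{1/(d+2)})$ in $O(\ln\ln n)$ rounds. On regular partitionings we also find what fewer rounds can achieve. For each fixed number of rounds, our algorithm PGO, or *parallel Gibbs optimization*, has a rate that we match with a lower bound, including the power of the logarithm. For known smoothness, we determine the minimax regret up to a constant factor, uniformly over all numbers of rounds.

## 1 Problem definition

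Let $f:\mathcal X\to[0,1]$ attain its maximum $f^\star$ at $x^\star$, and write $\Delta(x)=f^\star-f(x)$. Evaluating $x$ returns an independent reward in $[0,1]$ whose law depends only on $x$ and has mean $f(x)$. After at most $n$ evaluations, the algorithm returns a point $x(n)$ and suffers the *simple regret* $R_n=\Delta(x(n))$.

Slow evaluations are usually run side by side, and the waiting time is then governed by the number of *rounds*. In each round the algorithm chooses a batch of points and only then sees their rewards. The size and content of a batch may depend on earlier rounds.

Grill, Valko and Munos [11] introduced POO, which runs about $\ln n$ copies of HOO [5] with different guesses of the smoothness. Their Theorem 1 states that
$$\mathbb E[R_n]=O\big((\ln^2 n/n)^{1/(d+2)}\big),$$
provided the smoothness parameters lie below two inputs $\nu_{\max},\rho_{\max}$. Shang, Kaufmann and Valko [15] supplied a subroutine that provably works under the assumption of [11]. Bartlett, Gabillon and Valko [4] removed the two inputs with StroquOOL, which has the same rate up to logarithmic factors and also adapts to the noise range. These methods take many rounds. Each copy of HOO waits for every reward, so POO takes $\Omega(n/\ln n)$ rounds. StroquOOL treats the depths of a tree one after another, and the relevant depth is of order $\ln n$.

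Few rounds are known to suffice when the smoothness is *given*. Feng, Huang and Wang [9] showed that order $\ln\ln n$ rounds are necessary and sufficient for near-optimal cumulative regret on Lipschitz functions. Feng [8] removed their need to know the zooming dimension. The closest result for simple regret is that of Feng, Luo, Huang and Wang [10]. It uses $O(\ln\ln n)$ rounds, but assumes a known Lipschitz constant, a known zooming dimension and a deterministic bound on the estimation error. All three discard regions by a test built from the known smoothness.

This paper improves Theorem 1 of [11] in the rate and in the number of rounds at once. Without knowing the smoothness, we obtain
$$\mathbb E[R_n]=O\big((\ln n/n)^{1/(d+2)}\big)\qquad\text{in } O(\ln\ln n)\text{ rounds.}$$
We also show that with $B$ rounds on a regular partitioning, the best exponent of $1/n$ is $(1-\theta^B)/(d+2)$ for an explicit $\theta<1$, whether or not the smoothness is known. Ignorance of the smoothness changes only the power of the logarithm.

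## 2 Background and assumptions

### 2.1 Tools from earlier work

Exponential weights built from importance-weighted rewards come from Exp3 [2]. Our last phase adapts median elimination [7] and its versions with iterated-logarithm schedules [1, 12]. Accuracy schedules whose exponents converge geometrically appear in [9, 10]. There the schedule is an input, whereas in Theorems 1 and 2 it occurs only in the proofs. Our lower bounds use random nested cells, in the spirit of [13]. They also use the idea of Carpentier and Locatelli [6] that logarithmically many scales can be made to compete for one budget.

### 2.2 Assumptions made in prior work

The algorithm is given a hierarchical partitioning of $\mathcal X$. This is a tree of *cells* with root $\mathcal X$, in which each cell is split into at most $K$ children, $K\ge2$. The two conditions of [11] are as follows.

**Assumption 1.** For some $\nu>0$ and $\rho\in(0,1)$, and every $h\ge0$, we have $\Delta\le\nu\rho^h$ on the cell of depth $h$ containing $x^\star$.

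**Condition (N).** For every $h\geq 0$, at most $C\rho^{-dh}$ cells $c$ of depth $h$ satisfy $\sup_c f\ge f^\star-2\nu\rho^h$.

The near-optimality dimension is the infimum of the $d$ for which (N) holds with some $C$. Like the proof in [11], we work with a $d$ for which it does hold. Let $\mathcal F_N(\nu,\rho,d,C)$ be the resulting class, and set
$$D=\frac{\ln K}{\ln(1/\rho)},\qquad \gamma=D-d,\qquad \theta=\frac{\gamma}{D+2}.$$
Condition (N) always holds with $d=D$, so we take $0\le d\le D$. Note that $1-\theta=(d+2)/(D+2)$.

### 2.3 Our assumption

Call the partitioning *regular* if every cell has exactly $K$ children and a known probability measure $\mu$ gives mass $K^{-h}$ to each cell of depth $h$. The standard partitioning of a cube is regular. In the regular case we take $f$ and the reward laws to be measurable, and we can replace (N) by a volume condition of the kind used in [3, 14].

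**Condition (V).** $\mu\{\Delta\le\varepsilon\}\le C\varepsilon^{\gamma}$ for all $\varepsilon>0$.

Let $\mathcal F_V(\nu,\rho,d,C)$ be the class defined by Assumption 1 and (V). Condition (N) implies (V) with constant $C(2\nu\rho)^{-\gamma}$. For $\varepsilon\le2\nu$, apply (N) at the largest $h$ with $2\nu\rho^h\ge\varepsilon$. For larger $\varepsilon$ the claim is trivial.

The converse fails. On the dyadic partitioning of $[0,1)$, let $f=1$ on the rationals and $f(x)=1-x$ elsewhere. Then (N) forces $d\ge1$, while (V) holds with $\rho=1/2$ and $d=0$.

We write $\lesssim$ for inequality up to a constant depending only on $(K,\nu,\rho,d,C)$, and also on $B$ in statements where $B$ is fixed. Let $\ell_1=\ln n$ and $\ell_{r+1}=\ln\ell_r$, and let $\ln^*n$ be the largest $r$ with $\ell_r\ge1$.

## 3 The PGO algorithm

### 3.1 Description of PGO

PGO works on a regular partitioning. In place of guesses of $(\nu,\rho)$, it keeps one Gibbs density for each inverse temperature $\beta$ in
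$$\mathcal B=\{1,2,4,\dots\}\cap\big[1,\sqrt{n/\ln n}\big].$$
The density for $\beta$ uses all cells, of any depth, whose mean is known to accuracy about $1/\beta$. Each batch is drawn from a mixture of these densities and is shared by all of them.

Suppose round $i$ evaluates $n_i$ independent points $x_t$ with $\mu$-density $p_i$ and receives rewards $r_t$. For each cell $c$ of depth at most $n$, define its *precision* and *estimate* by
$$m_i(c)=n_i\,\mu(c)\min_c p_i,\qquad \hat f_i(c)=\frac1{n_i\mu(c)}\sum_{t:\,x_t\in c}\frac{r_t}{p_i(x_t)}.$$
For $s\ge1$, define a union of *boxes*,
$$\Sigma_i(\beta,s)=\bigcup_{c:\ m_i(c)\ge s\beta^2}c\times\big[0,e^{s\beta\hat f_i(c)}\big].$$
If $\beta=1$ or no cell qualifies, use the single box $\mathcal X\times[0,1]$ instead. Uniform sampling from $\Sigma_i$ refers to the product of $\mu$ and Lebesgue measure. To *pull* a cell is to evaluate a fresh $\mu$-random point of it.

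> **Algorithm 1: PGO**
>
> **Parameters:** $n$ and the numbers of rounds $b\ge1$ and $0\le k\le\ln^*n$.
>
> **Optional parameters:** $s\ge1$ (default $1$) and probability vectors $\pi_1,\dots,\pi_b$ on $\mathcal B$ (default uniform).
>
> **Search.** Set $p_1=1$. In round $i=1,\dots,b$, evaluate $n_i=\lfloor2^{i-b}n\rfloor$ points drawn from $p_i$. Let $G_{i,\beta}$ be the density of the first coordinate of a uniform point of $\Sigma_i(\beta,1)$. Set $p_{i+1}=\sum_\beta\pi_i(\beta)G_{i,\beta}$.
>
> **Selection, if $k=0$.** Among the cells with $m_b(c)\ge4\ln n$, select one maximizing $\hat f_b(c)-4\sqrt{\ln n/m_b(c)}$. If there is none, select the root.
>
> **Elimination, if $k\ge1$.** For $1\le j\le k$, let $t_j=\ell_{k-j+1}$, $\omega_j=2^{\min(j-1,\,k-j)}$, and
> $$N_j(\beta)=\lceil\omega_j^2t_j\beta^2\rceil,\qquad M_j(\beta)=\Big\lceil\frac{n\pi_b(\beta)}{\omega_j^3t_j\beta^2}\Big\rceil .$$
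> 1. For each $\beta$, draw $M_1(\beta)$ independent uniform points of $\Sigma_b(\beta,s)$. For each point, add to list $\beta$ the deepest cell whose box contains it.
> 2. In round $b+j$, pull each entry of list $\beta$ exactly $N_j(\beta)$ times. If $j<k$, keep at most $M_{j+1}(\beta)$ entries, those with the largest averages in this round.
> 3. After round $b+k$, select over all lists an entry maximizing its last average minus $1/\beta$.
>
> **Output:** a $\mu$-random point of the selected cell.

The search uses at most $2n$ evaluations. The elimination uses at most
$$2\sum_{j,\beta}\Big(\frac{n\pi_b(\beta)}{\omega_j}+\omega_j^2t_j\beta^2\Big)\le 8n+\frac{3n}{\ln n}\sum_{r\le k}4^{r-1}\ell_r .$$
The last sum is $O(\ln n)$, because $\ell_r$ decreases and $\ell_{r+1}\le\ell_r/8$ for all but a bounded number of $r$. The total is therefore at most $C_0n$ for a universal $C_0$. To respect a budget $n$, we run the algorithm with $\lfloor n/C_0\rfloor$ in place of $n$, which affects only constants.

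### 3.2 Upper bounds on the simple regret

**Theorem 1.** *Let the partitioning be regular and $f\in\mathcal F_V(\nu,\rho,d,C)$. Run PGO with the default optional parameters.*

*(a) For every $b\ge1$, with $k=\ln^*n$, PGO uses at most $b+\ln^*n$ rounds and*
$$\mathbb E[R_n]\lesssim\Big(\frac{\ln n}{n}\Big)^{\frac{1-\theta^b}{d+2}} .$$

*(b) If $d<D$ and $B\geq 1$ is fixed, then with $b=B$ and $k=0$, PGO uses $B$ rounds and*
$$\mathbb E[R_n]\lesssim\psi_B(n):=n^{-\frac{1-\theta^B}{d+2}}\,(\ln n)^{\frac{2-\theta-\theta^{B-1}}{d+2}} .$$

The proof is in Appendices A and B. The constant in (a) does not depend on $b$. So once $b\ge\ln\ln n/\ln(1/\theta)$, the regret is of order at most
$$\psi_\infty(n):=(\ln n/n)^{1/(d+2)} .$$
This is the bound that [11] quotes for HOO with the best parameters. A variant of PGO attains it on every partitioning allowed in [11], with no reference measure.

**Theorem 2.** *On any partitioning, let $f\in\mathcal F_N(\nu,\rho,d,C)$ and $b\ge(2D+3)\ln\ln n$. The algorithm of Appendix C, whose only inputs are the partitioning, $n$ and $b$, uses at most $b+\ln^*n$ rounds and satisfies $\mathbb E[R_n]\lesssim(\ln n/n)^{1/(d+2)}$.*

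The input $\rho_{\max}$ of POO bounds $D$ and so provides a valid $b=O(\ln\ln n)$. Without it, any choice with $b/\ln\ln n\to\infty$ works for all $(\nu,\rho,d,C)$. Unlike POO, our algorithms use $n$. Restarting with doubled budgets gives the same regret bound in anytime form, at the cost of a factor $O(\ln n)$ in rounds.

### 3.3 Lower bounds

Here the partitioning is regular. The lower bounds hold with Bernoulli rewards and allow adaptive batch sizes. The first shows that $\psi_B$ and $\psi_\infty$ cannot be improved uniformly over the classes of Theorem 1.

**Theorem 3.** *Fix $\nu,\gamma>0$, $0<d_-<d_+$ and $B\in\{1,2,\dots\}\cup\{\infty\}$, and let $\rho_d=K^{-1/(d+\gamma)}$. There are $C,c>0$ such that, for all large $n$ and every algorithm with at most $B$ rounds, some $d\in[d_-,d_+]$ and some $f\in\mathcal F_V(\nu,\rho_d,d,C)$ satisfy $\mathbb E[R_n]\ge c\,\psi_B(n)$.*

For known smoothness, one recursion describes all numbers of rounds. Given $\varepsilon>0$, let
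$$s_1=n\varepsilon^{D+2},\qquad s_{i+1}=n\varepsilon^{d+2}\,\Phi(s_i),\qquad \Phi(s)=\begin{cases}s^\theta,&s\le1,\\ e^{s-1},&s\ge1.\end{cases}\tag{1}$$
Informally, $s_i$ is the signal-to-noise ratio available at accuracy $\varepsilon$ in round $i$. It increases continuously from $0$ to $\infty$ with $\varepsilon$. Let $\varepsilon_B(n)$ be the $\varepsilon$ for which $s_B=\ln n$.

**Theorem 4.** *Let $0<d<D$, and let $C$ be large enough in terms of $(K,\nu,\rho,d)$. Let $\mathcal F$ be $\mathcal F_N(\nu,\rho,d,C)$ or $\mathcal F_V(\nu,\rho,d,C)$. For large $n$, uniformly in $B\ge1$,*
$$\inf_{B\text{-round algorithms}}\ \sup_{f\in\mathcal F}\ \mathbb E[R_n]\asymp\varepsilon_B(n),$$
*where the supremum includes the reward laws. In particular:*

*(a) For fixed $B$, the minimax regret is of order $n^{-(1-\theta^B)/(d+2)}(\ln n)^{1/(D+2)}$.*

*(b) With unlimited rounds it is of order $n^{-1/(d+2)}$. The number of rounds necessary and sufficient to reach this order is*
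$$\frac{\ln\ln n}{\ln(1/\theta)}+\ln^*n\pm O(1),$$
*where the $O(1)$ also depends on the constant factor allowed in the regret.*

The proof also gives $\varepsilon_B(n)\ge n^{-(1-\theta^B)/(d+2)}$ for all $B$. Hence merely matching the rate of POO takes $(1-o(1))\ln\ln n/\ln(1/\theta)$ rounds, even with known smoothness. For $0<d<D$, the number of rounds in Theorem 1(a) is thus optimal, including its leading constant.

## 4 Example

The test function of [11, Figure 1] oscillates between $-\sqrt{|x-1/2|}$ and $-(x-1/2)^2$. Add $1$ to it and use the dyadic partitioning. Then $\rho=2^{-1/2}$, $D=2$, $d=3/2$ and $\theta=1/8$. Theorem 1 guarantees the following exponents of $1/n$.

| Rounds | 1 | 2 | 3 | order $\ln\ln n$ |
|---|---|---|---|---|
| Exponent | $1/4$ | $9/32\approx0.2813$ | $73/256\approx0.2852$ | $2/7\approx0.2857$ |

The last exponent is the one that POO obtains with $\Omega(n/\ln n)$ rounds.

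## 5 Conclusion

Optimization under unknown smoothness needs only $O(\ln\ln n)$ rounds, and with this many rounds the regret is smaller than the bound of POO. With a fixed number $B$ of rounds, not knowing the smoothness costs a factor $(\ln n)^{(1-\theta^{B-1})/(d+2)}$ on the classes $\mathcal F_V$. We do not know whether all of this factor is needed on the smaller classes $\mathcal F_N$. Our lower bounds also leave out the endpoints $d=0$ and $d=D$.

## References

[1] A. Agarwal, S. Agarwal, S. Assadi, S. Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. COLT, 2017.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[3] P. Auer, R. Ortner, Cs. Szepesvári. Improved rates for the stochastic continuum-armed bandit problem. COLT, 2007.

[4] P. Bartlett, V. Gabillon, M. Valko. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. ALT, 2019.

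[5] S. Bubeck, R. Munos, G. Stoltz, Cs. Szepesvári. X-armed bandits. JMLR, 2011.

[6] A. Carpentier, A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. COLT, 2016.

[7] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.

[8] Y. Feng. Dimension-adaptive batched Lipschitz narrowing without knowing the zooming dimension. arXiv:2609.05214, 2026.

[9] Y. Feng, Z. Huang, T. Wang. Lipschitz bandits with batched feedback. arXiv:2110.09722, 2021.

[10] Y. Feng, W. Luo, Y. Huang, T. Wang. A Lipschitz bandits approach for continuous hyperparameter optimization. arXiv:2302.01539, 2023.

[11] J.-B. Grill, M. Valko, R. Munos. Black-box optimization of noisy functions with unknown smoothness. NIPS, 2015; arXiv:2605.02462.

[12] T. Jin, J. Shi, X. Xiao, E. Chen. Efficient pure exploration in adaptive round model. NeurIPS, 2019.

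[13] R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. STOC, 2008.

[14] A. Locatelli, A. Carpentier. Adaptivity to smoothness in X-armed bandits. COLT, 2018.

[15] X. Shang, E. Kaufmann, M. Valko. General parallel optimization without a metric. ALT, 2019.

## A Proof sketch of Theorem 1

**First step.** With rewards measured relative to $f^\star$, the normalizing constant of $G_{i,\beta}$ has expectation $O(\beta^{-\gamma})$. Taking the maximum over all depths costs only a constant.

**Second step.** The density $G_{i,\beta}$ is therefore at least of order $\beta^\gamma$ near $x^\star$. Accuracy $1/\beta$ in one round leads to accuracy $1/\beta'$ in the next, where $\beta'^{D+2}\approx\beta^\gamma n/\ln n$. The probability of falling behind this schedule by a factor $A$ is $O(A^{-9/8})$. This tail is integrable, so the search needs no logarithmic confidence margin.

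**Third step.** The list drawn at the right temperature contains a good cell.

**Fourth step.** Selection or elimination returns a cell that is almost as good.

## B Full proof of Theorem 1

Since $R_n\le1$, we may assume throughout that $n$ is large. We prove a more general statement, which is used again for Theorem 4.

**Proposition 1.** *Let $f\in\mathcal F_V(\nu,\rho,d,C)$. Put $\sigma_i=1$ for $i<b$. Put $\sigma_b=4\ln n$ if $k=0$, and $\sigma_b=s$ otherwise. Suppose that $\Lambda\ge1$ and $1\le\bar\beta_1\le\dots\le\bar\beta_b\le\sqrt{n/\ln n}$ satisfy:*

- *(P1) $\pi_i(\beta)\gtrsim\Lambda^{-1}(\beta/\bar\beta_i)^{1/2}$ for all $i$ and all $\beta\in\mathcal B$ with $\beta\le\bar\beta_i$;*
- *(P2) $\sigma_1\bar\beta_1^{D+2}\lesssim n$, and $\sigma_{i+1}\bar\beta_{i+1}^{D+2}\lesssim(n/\Lambda)\bar\beta_i^\gamma$ for $i<b$;*
- *(P3) if $k\ge1$, then $\ell_k\bar\beta_b^{d+2}\lesssim e^sn/\Lambda$.*

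*Then PGO satisfies $\mathbb E[R_n]\lesssim1/\bar\beta_b$.*

Theorem 1 follows with $\Lambda=\ln n$, for which uniform weights satisfy (P1).

For (a), take $\bar\beta_i=(n/\ln n)^{(1-\theta^i)/(d+2)}$. Then (P2) holds by direct calculation, and (P3) holds because $\ell_k<e$.

For (b), let $\bar\sigma_i=1$ for $i<B$ and $\bar\sigma_B=\ln n$, and define $\bar\beta_i$ by
$$\bar\sigma_1\bar\beta_1^{D+2}=n,\qquad\bar\sigma_{i+1}\bar\beta_{i+1}^{D+2}=\frac n{\ln n}\,\bar\beta_i^\gamma .\tag{2}$$
Then $\bar\beta_i^{d+2}=n^{1-\theta^i}(\ln n)^{-(1-\theta^{i-1})}\bar\sigma_i^{-(1-\theta)}$. As $\theta>0$ and $B$ is fixed, this sequence is increasing and lies in $[1,\sqrt{n/\ln n}]$ for large $n$. Moreover, $1/\bar\beta_B=\psi_B(n)$.

We now prove the proposition.

### B.1 First step

Condition on the rounds before $i$. Let $f(c)$ be the $\mu$-average of $f$ on $c$, and write $\Delta(c)=f^\star-f(c)$, $\xi(c)=\hat f_i(c)-f(c)$ and $\lambda=n_ip_i$. For a cell with $m_i(c)>0$, put
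$$v(c)=\mu(c)^{-2}\int_c\lambda^{-1}d\mu\le1/m_i(c).$$
The estimate $\hat f_i(c)$ is a sum of independent terms in $[0,1/m_i(c)]$. Their means add up to $f(c)$, and their second moments add up to at most $v(c)$. Since $e^z\le1+z+z^2$ for $z\le1$,
$$\mathbb E\,\xi(c)=0,\qquad\mathbb E\,e^{u\xi(c)}\le e^{u^2v(c)}\quad\text{for every real }u\le m_i(c).\tag{3}$$

**Lemma 1.** *Let $s,\beta\ge1$ and $y\ge0$. Let $\mathcal C$ be a family of cells, fixed before round $i$, each with $m_i(c)\ge s\beta^2$ and $\Delta(c)\ge y/\beta$. With an empty maximum read as $0$,*
$$\mathbb E\int\max_{c\in\mathcal C,\ c\ni x}e^{s\beta(\hat f_i(c)-f^\star)}\,d\mu(x)\lesssim e^{2s-sy/2}\beta^{-\gamma}.$$

*Proof.* Let $\phi(x)=\sup_{c\ni x}e^{-\beta\Delta(c)/2}$. By Jensen's inequality, $e^{-\beta\Delta(c)/2}$ is at most the square of the average of $e^{-\beta\Delta/4}$ on $c$. Doob's $L^2$ maximal inequality and (V) give
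$$\int\phi\,d\mu\le4\int e^{-\beta\Delta/2}d\mu\lesssim\beta^{-\gamma}.$$

Let $\chi(z)=e^z-1-z\ge0$. Since $e^z\ge2z$, we have $e^z\le2+2\chi(z)$. Also $e^{-s\beta\Delta(c)}\le e^{-sy/2}e^{-\beta\Delta(c)/2}$ on $\mathcal C$. The integrand of the lemma is therefore at most
$$2e^{-sy/2}\Big(\phi(x)+\sum_{c\in\mathcal C,\ c\ni x}\chi(s\beta\xi(c))\,e^{-\beta\Delta(c)/2}\Big).$$
By (3) and $s^2\beta^2v(c)\le s$, we have $\mathbb E\chi(s\beta\xi(c))\le s^2\beta^2v(c)e^s$. Finally,
$$\sum_{c\in\mathcal C}\mu(c)v(c)e^{-\beta\Delta(c)/2}=\int\sum_{c\in\mathcal C,\ c\ni x}\frac{e^{-\beta\Delta(c)/2}}{\mu(c)\lambda(x)}\,d\mu(x)\le\frac2{s\beta^2}\int\phi\,d\mu .$$
The last inequality holds because, for fixed $x$, the denominators are at least $s\beta^2$ and grow by a factor of at least $K$ from one cell to the next larger one. The expectation is thus at most $(2+4se^s)e^{-sy/2}\int\phi\,d\mu$. ∎

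### B.2 Second step

Let $c_\beta$ be the cell containing $x^\star$ at depth $h(\beta)=\lceil\log_{1/\rho}\beta\rceil$. This depth is below $n$ for $\beta\in\mathcal B$. We have
$$\Delta\le\nu/\beta\ \text{ on }c_\beta,\qquad\mu(c_\beta)\ge\beta^{-D}/K .$$
For $\beta\ge2$, let $E_i(\beta)=\{m_i(c_\beta)\ge\sigma_i\beta^2\}$, and let $E_i(1)$ be the sure event. These events are determined before round $i$. We claim that for $i<b$ and $\beta\le\beta'$ in $\mathcal B$,
$$\mathbb P\big(E_i(\beta)\setminus E_{i+1}(\beta')\big)\lesssim\Big(\frac{\sigma_{i+1}\beta'^{D+2}}{n_{i+1}\pi_i(\beta)\beta^\gamma}\Big)^{3/4}.\tag{4}$$

Suppose $\beta\ge2$ and condition on a past in $E_i(\beta)$. Let $Z$ be the measure of $\Sigma_i(\beta,1)$ times $e^{-\beta f^\star}$. On $c_\beta$ we have $G_{i,\beta}\ge1/Y$, where $Y=Ze^{\nu-\beta\xi(c_\beta)}$. Hölder's inequality, Lemma 1 and (3) give
$$\mathbb E\,Y^{3/4}\le e^{\nu}(\mathbb EZ)^{3/4}\big(\mathbb Ee^{-3\beta\xi(c_\beta)}\big)^{1/4}\lesssim\beta^{-3\gamma/4}.$$
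For $\beta=1$ the same conclusions hold with $Y=1$. Since $c_{\beta'}\subseteq c_\beta$,
$$m_{i+1}(c_{\beta'})\ge\frac{n_{i+1}\pi_i(\beta)}{K\beta'^D\,Y},$$
and Markov's inequality proves (4).

Now fix $\beta\in\mathcal B$ with $\beta\le\bar\beta_b$. Put $A=\bar\beta_b/\beta$ and $A_i=2^{b-i}A$. Let $\beta_i$ be the largest power of two not exceeding $\max(1,\bar\beta_i/A_i)$. This sequence is nondecreasing, ends at $\beta_b=\beta$, and satisfies $\bar\beta_i/(2A_i)\le\beta_i\le\bar\beta_i$.

Apply (4) to $(\beta_i,\beta_{i+1})$. If $\beta_{i+1}=1$, the probability is zero. Otherwise $\beta_{i+1}\le\bar\beta_{i+1}/A_{i+1}$. This forces $2^{b-i-1}\le n$, and so $n_{i+1}\ge2^{i-b}n$. By (P1) and (P2), the fraction in (4) is then
$$\lesssim2^{b-i}A_i^{1/2+\gamma-(D+2)}\le2^{-(b-i)/2}A^{-3/2}.$$
Since $p_1=1$, the event $E_1(\beta_1)$ can fail only if $\beta_1>1$ and $K\sigma_1\beta_1^{D+2}/n_1>1$. This fraction is likewise $\lesssim2^{-b/2}A^{-3/2}$, and its $3/4$ power bounds the failure probability. Summing over the rounds gives
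$$\mathbb P\big(E_b(\beta)^c\big)\lesssim(\beta/\bar\beta_b)^{9/8}.$$

Let $\hat\beta$ be the largest $\beta\le\bar\beta_b$ in $\mathcal B$ for which $E_b(\beta)$ holds. It is determined before round $b$, and
$$\mathbb E[1/\hat\beta]\le\frac2{\bar\beta_b}+\sum_{\beta\in\mathcal B,\ \beta\le\bar\beta_b}\frac2\beta\,\mathbb P\big(E_b(\beta)^c\big)\lesssim\frac1{\bar\beta_b}.\tag{5}$$
It remains to show that, given the rounds before $b$, the expected regret is $\lesssim1/\hat\beta$. This is trivial if $\hat\beta=1$. From now on we condition on those rounds and write $\beta=\hat\beta\ge2$.

### B.3 Third step

Let $k\ge1$ and $y\ge\nu$. Call a cell *bad* if $\Delta(c)>y/\beta$. In $\Sigma_b(\beta,s)$, let $Z_y$ be the measure of the union of the boxes of bad cells, and let $Z^\star$ be the measure of the box of $c_\beta$, both multiplied by $e^{-s\beta f^\star}$. Lemma 1 and (3) give
$$\mathbb EZ_y\lesssim e^{2s-sy/2}\beta^{-\gamma},\qquad\mathbb E[1/Z^\star]\le K\beta^De^{s\nu+s}.$$

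A point in the box of $c_\beta$ yields $c_\beta$ or one of its descendants, and none of these is bad. So, given the rewards, the odds that a draw is bad are at most $Z_y/Z^\star$. All $M=M_1(\beta)$ draws are bad with probability at most
$$(1+Z^\star/Z_y)^{-M}\le\big(Z_y/(MZ^\star)\big)^{1/2}.$$
By (P1) and (P3),
$$\frac{\beta^d}{M}\le\frac{\ell_k\beta^{d+2}}{n\pi_b(\beta)}\lesssim e^s .$$
The Cauchy–Schwarz inequality now bounds the probability that the whole list is bad by a constant times $e^{s(4+\nu-y/2)/2}$. Integrating over $y\ge2(4+\nu)$ and using $s\ge1$, we find that the smallest gap $\Delta(c)$ in list $\beta$ has expectation $\lesssim1/\beta$.

### B.4 Fourth step

**Case $k\ge1$.** Consider list $\beta$ in round $b+j$, with $j<k$. Its best mean can drop by more than $2z$ in only two ways. Either a best entry is underestimated by more than $z$, or $M_{j+1}$ entries are overestimated by more than $z$. Since $t_{j+1}=e^{t_j}$, we have $M_j/M_{j+1}\le9e^{t_j}$. By the inequalities of Hoeffding and Markov, such a drop has probability at most
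$$(1+M_j/M_{j+1})e^{-2N_jz^2}\le10\,e^{t_j-2N_jz^2}.$$
The expected drop is thus $\lesssim\sqrt{t_j/N_j}\le1/(\omega_j\beta)$. These bounds sum to at most $4/\beta$.

In the last round, an entry of any list $\beta'$ is pulled at least $\beta'^2\ln n$ times. It is overestimated by more than $1/\beta'$ with probability at most $n^{-2}$, and there are $O(n)$ entries. Outside an event of probability $O(1/n)$, the mean of the selected entry is therefore at least its penalized average. That in turn is at least the penalized average of the best entry of list $\beta$, whose average is unbiased. The last round adds at most $1/\beta+O(1/n)$ to the expected regret.

**Case $k=0$.** For a cell with $m=m_b(c)\ge4\ln n$, take $u=2\sqrt{m\ln n}\in[1,m]$ in (3). Using $z_+\le e^{uz}$, we get
$$\mathbb E\big(\xi(c)-4\sqrt{\ln n/m}\big)_+\le n^{-4}.$$
The precisions at each depth sum to at most $n$, so there are at most $n(n+1)$ such cells. One of them is $c_\beta$, whose penalty is at most $2/\beta$. Comparing the selected cell with $c_\beta$ bounds the expected regret by $(\nu+2)/\beta+2/n^2$.

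Together with (5), this proves Proposition 1. ∎

## C Arbitrary partitionings: proof of Theorem 2

**The algorithm.** We treat cells as nodes of the tree and write $|c|$ for the depth of $c$. Fix a point $x_c$ in each cell. Pulling or returning $c$ now means evaluating or returning $x_c$. Let $\pi$ be the probability vector on $\mathcal B$ proportional to $1/\ln n+(\beta/\sqrt{n/\ln n})^{1/4}$. Its normalizing constant is of order $1$. Put
$$W_i(\beta)=2^{i-b}n\pi(\beta)/(3\beta^2).$$

We maintain weights $G_{i,\beta}$ on cells, of total mass at most $1$. For all $i\geq 0$, $G_{i,1}$ is the unit mass at the root, and $G_{0,\beta}=0$ for $\beta\ge2$. In round $i=1,\dots,b$, do the following for each $\beta\ge2$ in $\mathcal B$.

1. Give each cell $c$ the score
$$\frac14\sum_{\beta'\in\mathcal B,\ \beta'\le\beta}\frac{\beta'}\beta\sum_{c'}G_{i-1,\beta'}(c')\,(2K)^{|c'|-|c|},$$
where $c'$ runs over $c$ and its ancestors. The scores sum to at most $1$.
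2. Let $L_i(\beta)$ consist of the cells with score at least $1/W_i(\beta)$. There are at most $W_i(\beta)$ of them. Pull each $\beta^2$ times, and call the average $\hat f(c)$.
3. Let $Z_h=\sum_{c\in L_i(\beta),\,|c|\le h}e^{\beta(\hat f(c)-f^\star)}$. Set $G_{i,\beta}=0$ outside $L_i(\beta)$, and on $L_i(\beta)$ set
$$G_{i,\beta}(c)=\tfrac14\,e^{\beta(\hat f(c)-f^\star)}Z_{|c|}^{-3/4}Z_\infty^{-1/4}.$$

The unknown $f^\star$ cancels in the last formula. The total mass is at most $\frac14Z_\infty^{-1/4}\int_0^{Z_\infty}z^{-3/4}dz=1$.

Finally, run steps 2 and 3 of the elimination in Algorithm 1 on the lists $L_b(\beta)$, with $k=\ln^*n$ and $\pi_b=\pi$. These lists have at most $M_1(\beta)$ entries because $t_1<3$. If all are empty, return any point. The total number of evaluations is $O(n)$, and we rescale $n$ as before.

**Analysis.** Let $E_i(\beta)=\{c_\beta\in L_i(\beta)\}$ for $\beta\ge2$, and let $E_i(1)$ be the sure event. Put $\tau=1$ if $d>0$ and $\tau=\ln n$ if $d=0$.

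By (N), for $0\le r\le h$, at most $CK^r\rho^{-dh}$ cells of depth $h$ have $\Delta(x_c)\le2\nu\rho^{h-r}$. For $r=h$ this includes every cell of that depth. If $h\le h(\beta)$, then $\beta\ge\rho^{1-h}$, so
$$\sum_{|c|=h}e^{-\beta\Delta(x_c)}\le C\rho^{-dh}\Big(1+\sum_{r\ge1}K^re^{-2\nu\rho^{2-r}}\Big)\lesssim\rho^{-dh}.$$
Given the past, Hoeffding's lemma therefore yields $\mathbb EZ_{h(\beta)}\lesssim\tau\beta^d$ and $\mathbb EZ_\infty\lesssim W_i(\beta)$. On $E_i(\beta)$, Hölder's inequality with weights $3/5,1/5,1/5$ gives
$$\mathbb E\big[G_{i,\beta}(c_\beta)^{-4/5}\big]\lesssim(\tau\beta^d)^{3/5}W_i(\beta)^{1/5}.$$

Let $\beta'\le\beta$. Since $2K\le K^2$, the score of $c_\beta$ in round $i$ is $\gtrsim(\beta'/\beta)^{2D+1}G_{i-1,\beta'}(c_{\beta'})$. Also $W_{i-1}(\beta')\le(\beta/\beta')^2W_i(\beta)$. Markov's inequality gives
$$\mathbb P\big(E_{i-1}(\beta')\setminus E_i(\beta)\big)\lesssim\Big[(\beta/\beta')^{2D+2}\big(\tau\beta^d/W_i(\beta)\big)^{3/4}\Big]^{4/5}.\tag{6}$$
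This also holds for $\beta'=1$, since failure then requires $W_i(\beta)\lesssim\beta^{2D+1}$, which makes the bracket $\gtrsim1$.

Let $\bar\beta=(n/\ln n)^{1/(d+2)}$. For $\beta\le\bar\beta$ we have
$$\tau\beta^d/W_i(\beta)\lesssim2^{b-i}(\beta/\bar\beta)^{7/4},$$
using the first term of $\pi$ if $d>0$ and the second if $d=0$.

Fix $\beta\le\bar\beta$ in $\mathcal B$ and set $A=\bar\beta/\beta$, $q=1+1/(2D+2)$ and $a_i=\exp(q^{b-i}-1)$. Let $\beta_i$ be the largest power of two not exceeding $\max(1,\bar\beta/(Aa_i))$. Then $\beta_b=\beta$. The assumption on $b$ gives $q^b\ge\ln n$, so $\beta_0=1$. Whenever $\beta_i>1$,
$$(\beta_i/\beta_{i-1})^{2D+2}\le(2a_{i-1}/a_i)^{2D+2}\lesssim a_i .$$
Summing (6) along this sequence gives
$$\mathbb P\big(E_b(\beta)^c\big)\lesssim\sum_{i\le b}\big[2^{b-i}a_i^{-5/16}A^{-21/16}\big]^{4/5}\lesssim A^{-21/20}.$$
As in (5), the largest $\hat\beta\le\bar\beta$ for which $E_b(\hat\beta)$ holds satisfies $\mathbb E[1/\hat\beta]\lesssim1/\bar\beta$. If $\hat\beta\ge2$, its list contains an entry with gap at most $\nu/\hat\beta$. The case $k\ge1$ of Section B.4 completes the proof. ∎

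## D Hard functions: proof of Theorem 3

### D.1 A peak hidden in a random tree

Let $\alpha=\min(\nu/2,1/4)$. A *profile* is a sequence $w_0=1,w_1,\dots,w_H$ with $w_{h+1}/w_h\in\{1,K\}$. It defines a random tree $\mathcal T$ of *open* cells. The root is open. An open cell of depth $h<H$ opens all its children if $w_{h+1}=Kw_h$, and otherwise opens one child, chosen uniformly and independently.

There are $w_h$ open cells of depth $h$, and their total measure is $v_h=w_hK^{-h}$. Put $f_{\mathcal T}(x)=\frac12-\alpha\rho^{h_{\mathcal T}(x)}$, where $h_{\mathcal T}(x)$ is the depth of the deepest open cell containing $x$.

Fix $h_0$ with $w_{h_0}=1$, and let $U$ be the open cell of that depth. Let $g:\mathcal X\to[0,\frac12]$ be a random function that is independent of $\mathcal T$ given $U$. Put $f_0=\max(g,f_{\mathcal T})$.

Choose an open cell $S_H$ of depth $H$ uniformly, and let $x^\star$ be a fixed point of it. For every $h\geq0$, let $S_h$ be the cell of depth $h$ containing $x^\star$. With $f^\star=\frac12+\alpha\rho^H$, define
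$$f=\begin{cases}f_0&\text{outside }S_H,\\ f^\star-\alpha\rho^h&\text{on }S_h\setminus S_{h+1},\ h\ge H,\\ f^\star&\text{on }\bigcap_hS_h.\end{cases}$$
Then $\Delta\le2\alpha\rho^h$ on $S_h$, so Assumption 1 holds. Outside $S_H$ we have $\Delta\ge\alpha\rho^H$. Hence, if $\mathbb P(x(n)\in S_H)\le\frac12$, some realization of $f$ has
$$\mathbb E[R_n]\ge\alpha\rho^H/2.\tag{7}$$

**Lemma 2.** *Let the rewards be Bernoulli. Let $\bar n$ be the expected number of evaluations in $U$ when the algorithm is run on $f_0$. When it is run on $f$,*
$$\mathbb P(x(n)\in S_H)\le1/w_H+\big(\bar n\rho^{2H}/w_H\big)^{1/2}.\tag{8}$$
*If it has at most $B$ rounds, then for all $h_0\le h_1\le\dots\le h_B=H$ and $\sigma_1,\dots,\sigma_B>0$,*
$$\mathbb P(x(n)\in S_H)\le\frac{n\rho^{(D+2)h_1}}{\sigma_1}+\sum_{i<B}e^{\sigma_i}\Big(\frac{\bar n\rho^{(D+2)h_{i+1}}}{\sigma_{i+1}v_{h_i}}\Big)^{1/2}+\frac{e^{\sigma_B}}{\sqrt{w_H}}.\tag{9}$$

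*Proof.* For $h_0\le h\le H$, regrow the tree below $S_h$ with fresh randomness, and call the result $\mathcal T'$. The cells $S_{h'}$ are left as they were. Let $\mathbb Q_h$ be the law under which the algorithm is run on $\max(g,f_{\mathcal T'})$.

The pair $(g,\mathcal T')$ has the law of $(g,\mathcal T)$. Given this pair, $S_h$ is uniform among the $w_h$ open cells of depth $h$. The discarded subtree is symmetric and independent of its replacement. So for $h\le h'\le H$, the cell $S_{h'}$ is conditionally uniform among the $w_hK^{h'-h}$ descendants of these open cells, all of which lie in $U$.

Let $T_i(c)$ count the evaluations in $c$ during the first $i$ rounds. It follows that for every $i$,
$$\mathbb E_{\mathbb Q_h}T_i(S_{h'})\le\bar nK^{-h'}/v_h,\qquad\mathbb Q_H(x(n)\in S_H)\le1/w_H.\tag{10}$$

The mean rewards under $\mathbb P$ and $\mathbb Q_h$ lie in $[\frac14,\frac34]$. They agree outside $S_h$ and differ by at most $2\alpha\rho^h$ on $S_h$. One evaluation in $S_h$ therefore has $\chi^2$ and Kullback–Leibler divergences at most $2\rho^{2h}$, in either direction. The chain rule gives $\mathrm{KL}(\mathbb Q_H\|\mathbb P)\le2\rho^{2H}\bar n/w_H$, and Pinsker's inequality proves (8).

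For (9), let $\mathcal E_i=\{T_i(S_{h_i})\le\sigma_i\rho^{-2h_i}\}$. The first batch is independent of the uniformly distributed cell $S_{h_1}$. By Markov's inequality and $K^{-h}=\rho^{Dh}$, $\mathbb P(\mathcal E_1^c)$ is at most the first term of (9).

List the evaluations one at a time. Let $L_t$ be the likelihood ratio of $\mathbb P$ to $\mathbb Q_{h_i}$ after $t$ of them, and let $T^{(t)}$ count those in $S_{h_i}$. By the $\chi^2$ bound, $L_t^2\exp(-2\rho^{2h_i}T^{(t)})$ is a $\mathbb Q_{h_i}$-supermartingale. Stopping at the end of round $i$ gives $\mathbb E_{\mathbb Q_{h_i}}[L^2\mathbf 1_{\mathcal E_i}]\le e^{2\sigma_i}$. By Cauchy–Schwarz,
$$\mathbb P(\mathcal E_i\cap F)\le e^{\sigma_i}\,\mathbb Q_{h_i}(F)^{1/2}$$
for every event $F$ determined by the random construction, the algorithm's seed and the rewards of the first $i$ rounds. We may take $F=\mathcal E_{i+1}^c$ for $i<B$, and $F=\{x(n)\in S_H\}$ for $i=B$. Bounding $\mathbb Q_{h_i}(F)$ by (10) and Markov's inequality, and summing over $i$, proves (9). ∎

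### D.2 Many trees competing for one budget

Constants in this section depend only on $K$ and the quantities fixed in Theorem 3. Let $J=\lfloor\ln n\rfloor$. For $1\le j\le J$, let $d_j=d_-+j(d_+-d_-)/J$ and $\rho_j=\rho_{d_j}$.

For finite $B$, define $\bar\beta_1(d),\dots,\bar\beta_B(d)$ by (2), with $D=d+\gamma$. For $B=\infty$, use the single value $\bar\beta_1(d)=(n/\ln n)^{1/(d+2)}$. In the finite case,
$$\ln\bar\beta_i(d)=\sum_{r=1}^i\gamma^{r-1}(d+\gamma+2)^{-r}\,u_{i-r+1},$$
where the numbers $u_r\in[\frac12\ln n,\ln n]$ do not depend on $d$. Differentiating in $d$ shows, in both cases, that
$$\ln\bar\beta_i(d_j)\asymp\ln n,\qquad|\ln\bar\beta_i(d_j)-\ln\bar\beta_i(d_{j'})|\gtrsim|j-j'|.\tag{11}$$

**Construction.** Let $A\ge1$ be a constant chosen below. Tree $j$ uses $\rho=\rho_j$, $\kappa=d_j/(d_j+\gamma)$ and the depths $h_i=\lceil\log_{1/\rho}(A\bar\beta_i(d_j))\rceil$. These depths are nondecreasing in $i$, and $H$ is the last one. Its profile is
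$$\log_Kw_h=\max_{i\geq 1}\big(\lfloor\kappa h_i\rfloor-(h_i-h)_+\big)_+ .$$
Thus $w_{h_i}\ge\rho^{-d_jh_i}/K$, and $w_h=1$ for $h\le(1-\kappa)h_1$. Moreover,
$$w_h>1\quad\Longrightarrow\quad w_hK^{-\kappa h}\le\sum_{i\geq 1}K^{-\min(\kappa,1-\kappa)|h-h_i|}.\tag{12}$$

By (11) we can choose $h_0\asymp\ln n$ with $h_0\le(1-\kappa)h_1$ for all trees. Choose a uniform cell of depth $h_0'=h_0-\lceil\log_KJ\rceil$. Inside it, draw cells $U_1,\dots,U_J$ of depth $h_0$ uniformly without replacement. Tree $\mathcal T_j$ follows the path to $U_j$ and grows independently below it. Put $f_0=\max_jf_{\mathcal T_j}$.

The $U_j$ are disjoint, so some fixed index $j$ has $\bar n\le n/J$. We place the peak in that tree and let $g$ be the maximum of the other $f_{\mathcal T_{j'}}$.

**Condition (V).** It suffices to treat $\varepsilon\le\alpha$. The part of $\{\Delta\le\varepsilon\}$ inside $S_H$ has measure at most $(\varepsilon/\alpha)^D\le(\varepsilon/\alpha)^\gamma$. Any other point of this set lies, for some $j'$, in an open cell of $\mathcal T_{j'}$ of depth $h=\lceil\log_{1/\rho_{j'}}(\alpha/\varepsilon)\rceil$. In the notation of tree $j'$, these cells have total measure
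$$w_hK^{-h}\le w_hK^{-\kappa h}(\varepsilon/\alpha)^\gamma .$$
We split the trees that reach their respective depth $h$ into three groups.

- Those with $h\le h_0'$ contribute nested cells on the common path. Their union has measure at most $(\varepsilon/\alpha)^\gamma$.
- Those with $h>h_0'$ and $w_h=1$ have $K^{-\kappa h}\le1/J$ for large $n$. Together they contribute at most $(\varepsilon/\alpha)^\gamma$.
- Those with $w_h>1$ contribute, by (12), at most a constant times
$$\varepsilon^\gamma\sum_i\sum_{j'}\exp\Big(-c'\big|\ln(\alpha/\varepsilon)-\ln(A\bar\beta_i(d_{j'}))\big|\Big)$$
for some $c'>0$. By (11) this is $\lesssim\varepsilon^\gamma$.

So every realization of $f$ belongs to $\mathcal F_V(\nu,\rho_j,d_j,C)$, with $C$ independent of $n$.

**The regret.** For finite $B$, apply (9) with $\sigma_i=\eta\bar\sigma_i$ and $\eta=d_j/(4(D+2))$. We have $v_{h_i}\gtrsim(A\bar\beta_i)^{-\gamma}$ and $\bar n\lesssim n/\ln n$. By (2), each term except the last is $\lesssim1/A$. The last term is $n^\eta w_H^{-1/2}$. It tends to zero because $w_H\gtrsim(n/\ln n)^{d_j/(D+2)}$.

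For $B=\infty$, the right side of (8) is $o(1)+O(1/A)$.

In both cases, a large constant $A$ makes $\mathbb P(x(n)\in S_H)\le\frac12$. Since $\rho^H\gtrsim\psi_B(n)/A$, inequality (7) proves Theorem 3. ∎

## E Known smoothness: proof of Theorem 4

Run (1) at $\varepsilon=\varepsilon_B(n)$ and write $\Gamma=n\varepsilon^{d+2}$. Since $\Phi(s)\ge s$, a value $\varepsilon\ge1$ would give $s_B\ge n$, so $\varepsilon<1$. If $\Gamma\le1$, all $s_i$ would be at most $1$, so $\Gamma>1$. Therefore $s_{i+1}\ge\Gamma s_i>s_i$, and
$$n^{-1/(d+2)}<\varepsilon\le(\ln n/n)^{1/(D+2)}.\tag{13}$$

Let $b$ be the first index with $s_b\ge1$. Put $\bar\sigma_i=\max(s_i,1)$ and $\bar\beta_i=\min(s_i,1)^{1/(D+2)}/\varepsilon$. The $\bar\beta_i$ are nondecreasing, are at least $1$, and equal $1/\varepsilon$ for $i\ge b$. Recursion (1) becomes
$$\bar\sigma_1\bar\beta_1^{D+2}=n,\qquad\bar\sigma_{i+1}\bar\beta_{i+1}^{D+2}=n\bar\beta_i^\gamma e^{\bar\sigma_i-1}.\tag{14}$$
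For $i>b$ we have $s_i\ge\Gamma$, hence $s_{i+1}\le s_ie^{s_i-1}$ and $\ln(3s_{i+1})\le3s_i$. Induction from $\ell_1\le s_B$ gives
$$\ell_r\le3s_{B-r+1}\qquad\text{for }1\le r\le\min(B-b,\ln^*n).\tag{15}$$

**Upper bound.** Run PGO with this $b$, with $k=\min(B-b,\ln^*n)$ and $s=s_b$, and with $\pi_i(\beta)\propto\sqrt\beta\,\mathbf 1\{\beta\le\bar\beta_i\}$. We check Proposition 1 with $\Lambda=1$.

By (13) and $d>0$, we have $\bar\beta_b\le\sqrt{n/\ln n}$ for large $n$. Condition (P1) is immediate, and (P2) follows from (14). Condition (P3) reads $\ell_k\lesssim\Gamma e^{s_b}$. This is trivial if $k=\ln^*n$. If $k=B-b\geq 1$, it follows from (15), since $s_{b+1}=\Gamma e^{s_b-1}$.

Hence $\mathbb E[R_n]\lesssim\varepsilon$ on $\mathcal F_V$, and therefore on $\mathcal F_N$. Rescaling the budget costs only a constant, because (1) implies $\varepsilon_B(n')\le\sqrt{n/n'}\,\varepsilon_B(n)$ for $n'\le n$.

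**Lower bound.** Use Section D.1 with $g=0$, $h_0=0$ and $w_h=K^{\lfloor hd/D\rfloor}$. Then $\rho^{-dh}/K\le w_h\le\rho^{-dh}$ and $\bar n\le n$.

To check (N), regard the cells $S_h$ with $h>H$ as open too, and let $r=\lceil\log_{1/\rho}(3\nu/\alpha)\rceil$. Any point with $\Delta\le3\nu\rho^h$ lies in an open cell of depth $(h-r)_+$. So (N) holds with constant $K^r$, and $f$ belongs to both classes when $C$ is large.

Let $H=\lceil\log_{1/\rho}(A/\varepsilon)\rceil$ for a constant $A\geq 1$. If $\Gamma\le2^{D+2}$, the right side of (8) is at most $K\varepsilon^d+\sqrt{K\Gamma}/A=o(1)+O(1/A)$.

If $\Gamma>2^{D+2}$, put $a_i=2^{(b-1-i)_+}$ and $h_i=\lceil\log_{1/\rho}(Aa_i\bar\beta_i)\rceil$. Since $s_{i+1}\ge\Gamma s_i$, these depths are nondecreasing, and $h_B=H$. Apply (9) with $\sigma_i=\eta\bar\sigma_i$, where $\eta=d/(4(D+2))\le\frac14$. By (14), the first term is $\lesssim1/A$, and the $i$-th term of the sum is
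$$\lesssim e^{\eta\bar\sigma_i}\big((Aa_i)^{-(d+2)}e^{-\bar\sigma_i}\big)^{1/2}\le\frac{e^{-\bar\sigma_i/4}}{Aa_i}.$$
These terms add up to $O(1/A)$ uniformly in $B$, because $a_i$ is geometric for $i<b$ and $\bar\sigma_i\ge4^{i-b}$ for $i\ge b$. The last term is at most $n^\eta\sqrt K\varepsilon^{d/2}$, which is $o(1)$ by (13).

In both cases, a large constant $A$ and (7) give a regret $\gtrsim\varepsilon$.

**Part (a).** For any $\varepsilon$, as long as $s_1,\dots,s_{i-1}\le1$, recursion (1) gives
$$s_i=\big(\varepsilon\,n^{(1-\theta^i)/(d+2)}\big)^{D+2}.$$
At $\varepsilon=n^{-(1-\theta^B)/(d+2)}$ we get $s_B=1$, so $\varepsilon_B(n)$ exceeds this value for every $B$. For fixed $B$ and large $n$, multiplying this $\varepsilon$ by $(\ln n)^{1/(D+2)}$ keeps $s_1,\dots,s_{B-1}\le1$ and makes $s_B=\ln n$.

**Part (b).** By (13), $\varepsilon_B(n)>n^{-1/(d+2)}$ for all $B$. Fix $\Gamma\ge e$ and run (1) at $\varepsilon=(\Gamma/n)^{1/(d+2)}$. Let $B_\Gamma$ be the first index with $s_i\ge\ln n$. Then $\varepsilon_B(n)\le\varepsilon$ if and only if $B\ge B_\Gamma$.

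The numbers $z_i=\ln\Gamma/(1-\theta)-\ln s_i$ satisfy $z_1\asymp\ln n$, and $z_{i+1}=\theta z_i$ while $s_i\le1$. So the first index with $s_b\ge1$ is
$$b=\frac{\ln\ln n}{\ln(1/\theta)}+O_\Gamma(1),$$
and $s_b\le\Gamma$. From then on $s_{i+1}\ge e^{s_i}$, which gives $B_\Gamma-b\le\ln^*n$. Conversely, the induction behind (15) gives $\ell_{B_\Gamma-b}\le3s_{b+1}\le3\Gamma e^\Gamma$. This forces $B_\Gamma-b\ge\ln^*n-O_\Gamma(1)$. ∎
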